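\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The Minimax Rate for Online Prediction of Linear Systems\\ with Arbitrarily Many Exploding Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

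\begin{document}
\maketitle

\begin{abstract}
Motivated by the problem of learning an unstable plant while an operator keeps it bounded, we study online prediction of linear dynamical systems (LDS) with exploding modes. Existing dimension-free guarantees pay for each such mode. We show that this is unnecessary, and we determine the cost of prediction for every compact set $E\subset\Cx$ known to contain the spectrum. When the state and input dimensions are both unrestricted, the minimax cumulative squared loss is
\[
T^{\,1-\alpha(E)+o(1)},
\]
where $\alpha(E)$ is the probability that planar Brownian motion started at infinity reaches the unit circle before touching $E$. Dimension-free prediction is therefore possible if and only if $E$ does not enclose the unit disc. For symmetric systems of norm at most $L\ge1$, the exponent is $1-\frac4\pi\arctan\frac1L$. Whenever prediction is possible, a system with $m$ inputs is learned with loss $O(m\log T)$, however many of its modes explode. We also find the exact exponents for adversarial noise and for window length. Ridge regression on a short window attains the upper bounds, and the lower bounds hold for all algorithms.
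\end{abstract}

\section{Introduction}

A basic goal in learning dynamical systems is to predict a long-memory sequence at a cost that does not depend on the size of the hidden state. For control, the important systems are unstable, and their data come from runs in which a pilot or an existing controller keeps the outputs bounded. \citet{ranmilo} formalized this setting and asked which intrinsic quantity should replace the hidden dimension. They proposed the \emph{instability complexity} $k$, which counts the exploding, non-semisimple and slowly decaying complex modes. Their predictor has $\widetilde O(k)$ parameters and cumulative loss $\widetilde O(k^2)$.

Known dimension-free methods fall into two families. Spectral filtering \citep{hsz} and polynomial preconditioning \citep{usp,second} treat arbitrarily many modes at once, provided that they lie in a suitable part of the closed unit disc. Autoregression by Cayley--Hamilton removes arbitrary modes, at the price of one lag each. Neither says anything about a large symmetric system with eigenvalues spread over $[-3,3]$. A constant fraction of its modes explode, and no monic polynomial is small on this interval.

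We show that such systems are predictable, and we characterize all spectra for which this is so. Suppose the spectrum lies in a compact set $E$, apart from $k$ arbitrary modes. The answer depends on whether some path from infinity to the unit circle avoids $E$. If there is no such path, every algorithm has linear loss. If there is one, the following hold.
\begin{enumerate}
\item With no bound on any dimension, the minimax loss is $T^{1-\alpha(E)+o(1)}$, where $\alpha(E)>0$ is the probability that a Brownian path avoids $E$. Under noise of size $\sigma$, the optimal error per step is $\sigma^{\alpha(E)+o(1)}$. One algorithm, which knows only $T$, attains these rates for all $E$ (Theorem~\ref{thm:main}).
\item With $m$ inputs, both the loss and the parameter count are $O(m(k+\log T))$ (Theorem~\ref{thm:few}). Exploding modes inside $E$ do not count toward $k$.
\item The best accuracy available from the last $N$ inputs and outputs is $e^{-\gamma(E)N+o(N)}$, where $\gamma(E)$ is the mean of the Green function of $E$ over the unit circle (Theorem~\ref{thm:memory}).
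\end{enumerate}

The mechanism is that an exploding mode is stable in reverse time. On a trajectory that stays bounded, its state is determined by the future inputs. A polynomial of degree $n$ therefore only has to be small relative to $|\lambda|^n$ at an exploding eigenvalue $\lambda$. This use of the future is necessary: if the outputs may explode after the horizon, the spectrum $[-3,3]$ forces linear loss even with one input (Proposition~\ref{prop:future}).

\section{Related Work}

\textbf{Dimension-free prediction.}
Spectral filtering was introduced for symmetric non-explosive systems by \citet{hsz}. \citet{usp} observed that convolving the outputs with the coefficients of a polynomial applies that polynomial to the state matrix. \citet{second} combined this with Faber polynomials and second-order regression on recent inputs and outputs. They obtain loss $O(\delta^{-4}\log^2T)$ for spectra in the unit disc that avoid a wedge of width $2\delta$. We use their features and their idea of a polynomial certificate. Their certificate is a monic polynomial that is small on the spectrum, and none exists when the spectrum has logarithmic capacity at least one.

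\textbf{Unstable dynamical systems.}
The closest work is that of \citet{ranmilo}, whose model we adopt, together with their use of Cayley--Hamilton for $k$ exceptional modes. Their lower bound, which builds on \citet{quantum}, uses a delay line and applies to filter-based predictors. Our lower bounds hide a delay line inside a normal system with prescribed spectrum. They also show that many exploding modes \emph{per input channel} can force inputs of exponential dynamic range. Systems with many actuators escape this obstruction, which is why our main theorem leaves the input dimension free. Guarantees for learning to stabilize also scale with the number of unstable modes \citep{hu,zhang}.

\textbf{Potential theory in prediction and computation.}
Capacity governs the prediction of stationary processes whose spectrum misses an arc of the unit circle \citep{rosenblatt,babayan}. Green functions govern polynomial iterations for linear equations \citep{dtt}, and harmonic measure governs the stability of analytic continuation \citep{trefethen}. That an a priori bound can restore stability to an ill-posed evolution goes back at least to \citet{john}. The extremal polynomial estimates we need are of a classical kind \citep{ransford,safftotik}. The new results are their connection to controlled unstable systems and the resulting minimax theorems.

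\section{Problem Setup}

\paragraph{Linear dynamical system.}
Inputs $u_t\in\R^m$ and outputs $y_t\in\R$ are related through a hidden state $x_t\in\R^d$ by
\begin{equation}\label{eq:lds}
x_t=Ax_{t-1}+Bu_t+w_t,\qquad y_t=Cx_t+w'_t,\qquad x_0=0 .
\end{equation}
The noise is arbitrary subject to $\|w_t\|,|w'_t|\le\sigma\le1$. The case $\sigma=0$ is the model of \citet{ranmilo}. Vector outputs can be predicted one coordinate at a time. All signals are zero for $t\le0$, and norms are Euclidean or operator norms. We write $\T$ for the unit circle, $\|p\|_S=\max_S|p|$, and $\br z=\max\{1,|z|\}$.

\paragraph{Controlled inputs.}
As in \citet{ranmilo}, an unknown mechanism chooses the inputs so that the outputs remain bounded for all time.

\begin{assumption}[Controlled trajectory]\label{ass}
$\|u_t\|\le1$ and $|y_t|\le1$ for every $t\ge1$.
\end{assumption}

\paragraph{Spectral classes.}
Throughout, $\rho\ge1$ is fixed and $E\subset\{|z|\le\rho\}$ is a nonempty compact set that is symmetric under conjugation.

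\begin{definition}
For $k\ge0$ and $M\ge1$, the class $\cL(E,k,M)$ consists of all systems, of any dimension, with $\|B\|,\|C\|\le M$ and $A=A_0\oplus A_1$. Here $A_0$ is any matrix of size at most $k$ with $\|A_0\|\le\rho$, and
\begin{equation}\label{eq:res}
\|(z-A_1)^{-1}\|\le M/\dist(z,E)\qquad\text{for all }z\notin E .
\end{equation}
\end{definition}

Condition \eqref{eq:res} holds if $A_1$ has eigenvalues in $E$ and an eigenbasis of condition number at most $M$. It also holds, without diagonalizability, if $E$ contains the numerical range of $A_1$.

\paragraph{Prediction goal.}
In round $t$ the learner knows $u_{1:t}$ and $y_{1:t-1}$ and predicts $\widehat y_t$. The minimax loss is
\[
\cV_T(m,\sigma)=\inf_{\text{learners}}\ \sup\ \mathbb E\sum_{t=1}^T(\widehat y_t-y_t)^2 .
\]
Learners may be randomized. The supremum is over systems in $\cL(E,k,M)$ with $m$ inputs and over their controlled trajectories with noise level $\sigma$. Predicting zero gives $\cV_T\le T$.

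\paragraph{Two measures of a spectrum.}
Let $\Omega_E$ be the unbounded component of $\Cx\setminus E$. We say that $E$ \emph{encloses the disc} if $\Omega_E\cap\T=\emptyset$. Let $g_E$ be the Green function of $\Omega_E$ with pole at infinity, extended by zero outside $\Omega_E$. If the logarithmic capacity $\capa E$ is zero, we put $g_E=\infty$ on $\Omega_E$. We describe Brownian motion from infinity in the coordinate $1/z$.

\begin{definition}[Escape probability and memory rate]\label{def:ag}
Let $E^*=\{1/\lambda:\lambda\in E,\ |\lambda|\ge1\}$. Let $Z$ be planar Brownian motion started at $0$, and let $\tau$ be its first time in $E^*\cup\T$. Define
\[
\alpha=\alpha(E)=\Pr(Z_\tau\notin E^*),\qquad
\gamma=\gamma(E)=\frac1{2\pi}\int_0^{2\pi}g_E(e^{i\vartheta})\,d\vartheta .
\]
\end{definition}

Each of $\alpha$ and $\gamma$ vanishes exactly when $E$ encloses the disc. For $\gamma$, this is because $g_E$ is positive precisely on the open set $\Omega_E$. For $\alpha$, a Brownian path with $Z_\tau\notin E^*$ inverts to a path from infinity to $\T$ that avoids $E$. Conversely, if such a path exists, $Z$ stays in a thin tube around its inverse until it crosses $\T$ with positive probability.

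\section{Algorithm and Main Result}

\subsection{The Predictor Class}

We use linear functions of the window
\[
\phi_t=(y_{t-1},\dots,y_{t-N},\,u_t,\dots,u_{t-N+1})\in\R^{(m+1)N}.
\]
Consider first a single mode $x_t=\lambda x_{t-1}+u_t$ and a monic polynomial $p(z)=\sum_{j=0}^np_jz^{n-j}$. Up to a linear combination of the last $n$ inputs, $\sum_jp_jx_{t-j}$ equals $p(\lambda)x_{t-n}$. Up to a different combination of the same inputs, it equals $p(\lambda)\lambda^{-n}x_t$. Using the first form for stable modes and the second for exploding modes suggests that the relevant quantity is $|p(\lambda)|/\br\lambda^n$. For example, this ratio is exponentially small in $r$ on any fixed real interval when $p(z)=z^r(z^2-1)^r$.

The next lemma makes this precise. It needs no bound on the hidden state and no gap around the unit circle, and its error does not grow with $t$. Let $E_\delta$ be the closed $\delta$-neighborhood of $E$.

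\begin{lemma}[Weighted certificate]\label{lem:cert}
Let $0<\delta\le1$, and let $p$ be a real monic polynomial of degree $n\ge1$ with $|p(z)|\le\varepsilon\br z^n$ on $E_\delta$. Put $N=n+k$. Every system in $\cL(E,k,M)$ has a vector $\theta$ such that, on all controlled trajectories and for all $t\ge1$,
\[
|y_t-\theta^\top\phi_t|\le\Lambda\,(\varepsilon+\sigma\|p\|_\T),\qquad \|\theta\|\le\Lambda\|p\|_\T .
\]
Here $\Lambda=KN^2(3\rho)^kM^3$, and $K$ depends only on $\rho$ and $\delta$.
\end{lemma}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:cert})]
We split the filtered output with a smooth frequency cutoff around $E$. The part near $E$ is small because $p$ is small there and $y$ is bounded. The remaining part is a two-sided filter applied to the inputs. Stokes' theorem inside the disc shows that its coefficients on old inputs are small. Stokes' theorem outside the disc does the same for future inputs.
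\end{proof}

We can choose $p$ to minimize either its degree or its size on $\T$. These two choices lead to $\gamma$ and $\alpha$.

\begin{theorem}[Approximation]\label{thm:approx}
The following hold for every system in $\cL(E,k,M)$, uniformly over its controlled trajectories and over $t\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\gamma'<\gamma$ and $\sigma=0$. There is $K=K(E,\rho,\gamma')$ such that, for every $N>k$, some $\theta$ with $\|\theta\|\le K^NM^3$ satisfies
\[
|y_t-\theta^\top\phi_t|\le K^{k+1}M^3N^2e^{-\gamma'N}.
\]
\item[(b)] Let $0<\alpha'<\alpha$. There is $K=K(E,\rho,k,M,\alpha')$ such that, for every $\eta\in(0,1]$ and $N\ge K\log(2/\eta)$, some $\theta$ with $\|\theta\|\le K\eta^{\alpha'-1}$ satisfies $|y_t-\theta^\top\phi_t|\le K\eta^{\alpha'}$ whenever $\sigma\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:poly})]
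For (a), we place the roots of $p$ where Brownian motion started on $\T$ first meets a neighborhood of $E$. For (b), we write the probability of hitting a neighborhood of $E^*$ as a Green potential and discretize it into a Blaschke product.
\end{proof}

\subsection{The Algorithm}

The polynomials appear only in the analysis. The learner is ordinary ridge regression.

\begin{algorithm}[H]
\caption{Clipped ridge regression on a window.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} window length $N$, regularization $\kappa>0$.
\For{$t=1,\dots,T$}
\State Observe $u_t$ and form $\phi_t$.
\State Set $\theta_{t-1}\gets\arg\min_\theta\ \kappa\|\theta\|^2+\sum_{s<t}(y_s-\theta^\top\phi_s)^2$.
\State Predict $\theta_{t-1}^\top\phi_t$ clipped to $[-1,1]$, and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax exponent]\label{thm:main}
Let $T\ge2$, $\sigma\in[0,1]$ and $\eta=\max\{\sigma,T^{-1/2}\}$. For every $\alpha'<\alpha(E)$ there is $K=K(E,\rho,k,M,\alpha')$ such that
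\[
\frac{T\eta^{2\alpha(E)}}{25000\,\rho^2}\ \le\ \sup_m\cV_T(m,\sigma)\ \le\ KT\eta^{2\alpha'} .
\]
In particular, $\sup_m\cV_T(m,0)=T^{1-\alpha(E)+o(1)}$, and this loss is $\Theta(T)$ if $E$ encloses the disc.

Algorithm~\ref{alg} attains the upper bound with $N=\lceil\log^2T\rceil$ and $\kappa=2N$. The lower bound uses a normal matrix $A$ and at most $T+2$ inputs. If $\sigma\ge T^{-1/2}$, it holds for a known system with one input.
\end{theorem}

When the number of inputs is fixed and there is no noise, the loss becomes logarithmic.

\begin{theorem}[Few inputs]\label{thm:few}
If $E$ does not enclose the disc, there is $K=K(E,\rho)$ such that
\[
\cV_T(m,0)\le Km\,\bigl(k+\log(2MT)\bigr).
\]
Algorithm~\ref{alg} attains this bound, and its parameter count obeys the same bound. Conversely, for every $E$, if $m\ge2$ and $M\ge3\rho T$, then
\[
\cV_T(m,0)\ge\min\Bigl\{T,\ (m-1)\max\Bigl\{k,\frac{\log M}{\gamma(E)}\Bigr\}\Bigr\}.
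\]
In this range the minimax loss is thus $\Theta(\min\{T,m(k+\log M)\})$ if $0<\gamma<\infty$, and exactly $T$ if $\gamma=0$.
\end{theorem}

\begin{proof}[Proof sketch of the upper bounds (full proofs in Appendix~\ref{app:upper})]
With $\kappa=2N$, the loss is at most twice the regularized loss of any comparator, in any dimension. Theorem~\ref{thm:approx}(b) balances the two terms of that loss. With exponentially small $\kappa$ and the comparator of Theorem~\ref{thm:approx}(a), a round has noticeable loss only if it multiplies the determinant of the covariance matrix by $e^{\Omega(N)}$. This can happen only $O(mN)$ times.
\end{proof}

\subsubsection{Two examples}

\begin{corollary}\label{cor}
Consider noiseless systems with $\|B\|,\|C\|\le1$ and arbitrary state and input dimensions. Fix $L\ge1$.
\begin{enumerate}
\item[(a)] Over symmetric $A$ with $\|A\|\le L$, the minimax loss is $T^{1-\frac4\pi\arctan(1/L)+o(1)}$.
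\item[(b)] Over all $A$ with $\|A\|\le L$ and $\frac12\|A-A^\top\|\le s$, the minimax loss is sublinear if and only if $s<1$.
\end{enumerate}
In (a), and in (b) with $s<1$, the loss is $O(m\log T)$ for systems with $m$ inputs.
\end{corollary}

\begin{proof}
Take $E=\{|z|\le L,\ |\operatorname{Im}z|\le s\}$, with $s=0$ in (a). Each matrix in the family has numerical range in $E$, and each real normal matrix with spectrum in $E$ is in the family. So Theorem~\ref{thm:main} and the upper bound of Theorem~\ref{thm:few} apply. The set $E$ encloses the disc exactly when $s\ge1$.

For $s=0$, the map $(z+1/z)/2$ sends $\{|z|>1\}\setminus E$ conformally onto the complement of $[-L',L']$, where $L'=(L+1/L)/2$. It sends $\T$ to $[-1,1]$. Brownian motion from infinity hits an interval according to the arcsine law. Hence $\alpha=\frac2\pi\arcsin(1/L')=\frac4\pi\arctan(1/L)$.
\end{proof}

For instance, symmetric systems of norm $1+\sqrt2$ have minimax loss $T^{1/2+o(1)}$.

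\section{Lower Bounds}

\subsection{Delay lines hidden in a spectrum}

A \emph{chain of length $n$} consists of a real normal matrix $A$ with spectrum in $E$, a unit row vector $C$, and vectors $\xi_0,\dots,\xi_n$ of norm at most one with $A\xi_j=\xi_{j-1}$ for $1\le j\le n$. A number stored along $\xi_j$ arrives at $\xi_0$ after $j$ steps. An input channel with column $-A\xi_0$ can then remove it before it explodes. We want the number to be invisible until it arrives.

\begin{lemma}[Hidden delay lines]\label{lem:chain}
Let $n\ge0$.
\begin{enumerate}
\item[(a)] If $\gamma<\infty$, there is a chain of length $n$ with $C\xi_0=e^{-\gamma n}$ and $C\xi_j=0$ for $1\le j\le n$.
\item[(b)] For every $\eta\in(0,1]$ there is a chain of length $n$ with $C\xi_j=\eta^\alpha\mathbf 1\{j=0\}+e_j$, where $\sum_je_j^2\le\eta^2$. Moreover, $\|Ax\|\ge\|x\|$ on the span of the $\xi_j$.
\end{enumerate}
\end{lemma}

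\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:chain})]
By convex separation, such a chain exists unless some polynomial beats the rates used in Theorem~\ref{thm:approx}. Frostman's theorem rules this out in (a), and subharmonicity along the Brownian path rules it out in (b).
\end{proof}

\begin{proof}[Proof sketch of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:few} (full proofs in Appendix~\ref{app:lower})]
For Theorem~\ref{thm:main}, we slowly load $T/2$ random numbers into chain (b) and then emit them one at a time, with amplitude about $\eta^\alpha$. Loading them and cancelling the leakage $e_j$ takes disturbances of size $O(\eta)$. When $\eta=T^{-1/2}$, these disturbances fit into the columns of a matrix $B$ of norm one, so no noise is needed. For Theorem~\ref{thm:few}, each spare input channel loads a block of random signs into chain (a).
\end{proof}

\subsection{Memory lower bound}

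\begin{theorem}[Memory]\label{thm:memory}
Fix $E,k,M,m$ with $0<\gamma<\infty$, $m\ge2$ and $M\ge2\rho$, and let $\sigma=0$. The predictors below may depend on the system.
\begin{enumerate}
\item[(a)] Let $\varepsilon_N$ be the infimum of all $\varepsilon$ such that every system has a function $F$, linear or not, with $|y_t-F(\phi_t)|\le\varepsilon$ on all controlled trajectories and for all $t$. Then
\[
e^{-\gamma N}\le\varepsilon_N\le e^{-\gamma N+o(N)} .
\]
\item[(b)] Suppose every system has a predictor that stores $S$ bits between rounds and satisfies $\limsup_T\frac1T\sum_{t\le T}(\widehat y_t-y_t)^2\le\varepsilon^2$ on all controlled trajectories. Then, as $\varepsilon\to0$,
\[
S\ge(1-o(1))\frac{\log^2(1/\varepsilon)}{4\gamma\log2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
Chain (a) reproduces an input with delay $n$ and gain $e^{-\gamma n}$. The predictor must remember that input in the meantime.
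\end{proof}

\subsection{Control beyond the horizon is necessary}

Assumption~\ref{ass} constrains outputs that the learner never sees. Our upper bounds fail without this constraint.

\begin{proposition}\label{prop:future}
Let $\capa E>1$, as for $E=[-L,L]$ with $L>2$. If $|y_t|\le1$ is required only for $t\le T$, then the minimax loss is $\Omega(T)$, even for $m=1$, $k=0$, $M=1$ and $\sigma=0$.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
The first $T$ terms of the impulse response can consist of zeros followed by $\Omega(T)$ arbitrary signs.
\end{proof}

\section{Limitations and Future Work}

We treat $E$ as fixed and do not track how the upper-bound constants depend on it. This matters when comparing with \citet{ranmilo}, whose disc of rapidly decaying modes grows slowly with $k$. The size of the $T^{o(1)}$ factor in Theorem~\ref{thm:main} and the optimal constant in Theorem~\ref{thm:few} remain open. The lower bound of Theorem~\ref{thm:few} needs two inputs and $M\ge3\rho T$, so we do not determine the noiseless loss for one input and constant $M$. Finally, our results concern prediction while someone else keeps the system bounded. They do not provide a controller.

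\section{Conclusion}

On controlled trajectories, the cost of prediction can be bounded in terms of where the modes lie, regardless of how many explode. The only spectral obstruction is a set that encloses the unit disc. For every other set, harmonic measure gives the minimax exponent and the sensitivity to noise, and the Green function gives the required window length.

\appendix

\section{Facts from potential theory}

We use four standard facts \citep{ransford,portstone}. In (P1) and (P2), $F$ is a nonempty finite union of closed discs of positive radius.
\begin{enumerate}
\item[(P1)] The function $g_F$ is continuous on $\Cx$, zero on $F$ and harmonic off $F$, and $g_F(z)-\log|z|$ is bounded near infinity. If such sets $F_i$ decrease to $E$, then $g_{F_i}$ increases to $g_E$.
\item[(P2)] Suppose $F\subset\{|q|<r\}$. Let $v(q)$ be the probability that Brownian motion from $q$ hits $F$ before leaving this disc. Then $v=1$ on $F$. There are $c>0$ and a probability measure $\nu$ on $F$ such that, for $|q|<r$,
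\[
v(q)=-c\int\log|b_\zeta(q)|\,d\nu(\zeta),\qquad b_\zeta(q)=\frac{r(q-\zeta)}{r^2-\bar\zeta q}.
\]
\item[(P3)] (Frostman.) If $\capa E>0$, there is a probability measure $\mu$ on $E$ whose potential $U(z)=\int\log|z-\lambda|\,d\mu(\lambda)$ satisfies $U\ge\log\capa E$ everywhere. Moreover, $U=\log\capa E+g_E$ on $\Omega_E$ and almost everywhere on $\T$.
\item[(P4)] (Bernstein--Walsh.) If $\capa E>0$ and $\deg p\le n$, then $|p|\le e^{ng_E}\|p\|_E$ on $\Omega_E$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Here $K$ denotes constants depending only on $\rho$ and $\delta$, and $G=(3\rho)^kM^2$. Pad $A_0$ with zeros so that it has size $k$. Put $\bar y_t=Cx_t$ and $v_t=Bu_t+w_t$, so that $|\bar y_t|\le2$ and $\|v_t\|\le2M$.

\paragraph{Estimates near the spectrum.}
Let $a(z)=\det(z-A_0)$ and $R(z)=a(z)C(z-A)^{-1}$. Since $a(z)(z-A_0)^{-1}$ is the adjugate of $z-A_0$, the row vector $R$ is holomorphic off $E$. On $\{|z|\le2\rho\}$, which contains $E_\delta$ and $\T$, both $a$ and this adjugate have norm at most $(3\rho)^k$. By \eqref{eq:res}, $\|R(z)\|\le KG$ at those points of this disc with $\dist(z,E)\ge\delta/8$.

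Choose a smooth $\chi:\Cx\to[0,1]$ that equals $1$ on $E_{\delta/4}$, is supported in $E_{\delta/2}$, and has derivatives up to order three bounded by $K$. Let $\Phi$ be either $pa\chi$ or $pR\,\bar\partial\chi$. We apply Cauchy's estimates to $pa$ or $pR$ on discs of radius $\delta/(8n)$ centered in the support of $\Phi$. These discs lie in $E_\delta$, and on each of them $\br z^n$ is at most twice its value at the center. In the second case they also stay at distance at least $\delta/8$ from $E$. Hence $\Phi$ and its second angular derivative are bounded by $KGn^2\varepsilon\br z^n$. Integrating by parts twice gives, for all $r>0$ and $l\in\mathbb Z$,
\begin{equation}\label{eq:fourier}
\Bigl\|\int_0^{2\pi}\Phi(re^{i\vartheta})e^{il\vartheta}\,d\vartheta\Bigr\|\le\frac{KGn^2\varepsilon\br r^n}{1+l^2}.
\end{equation}

\paragraph{Splitting the filtered output.}
A smooth function $\psi=\sum_{j\in\mathbb Z}\psi_jz^{-j}$ on $\T$ acts on bounded two-sided sequences by $(\psi*s)_t=\sum_j\psi_js_{t-j}$. Products of functions act by composition. Define on $\T$
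\[
f=z^{-N}pa=1+f_1z^{-1}+\dots+f_Nz^{-N},\qquad \Psi=z^{1-N}p\,(1-\chi)R .
\]
Both are smooth, and $\Psi(z)(I-z^{-1}A)=f(1-\chi)C$.

Let $\mathcal N=\bigcap_{j\ge0}\ker CA^j$, and let $\bar x_t$ be the orthogonal projection of $x_t$ onto $\mathcal N^\perp$. For $0\le j<d$, the number $CA^jx_t$ is a fixed linear function of $\bar y_{t+j}$ and $v_{t+1},\dots,v_{t+j}$. So the sequence $\bar x_t$ is bounded, by a constant whose value plays no role. The subspace $\mathcal N$ is $A$-invariant, so $v_t-(\bar x_t-A\bar x_{t-1})\in\mathcal N$. Both $C$ and $\Psi(z)$ vanish on $\mathcal N$. It follows that $\Psi*v=(f(1-\chi))*\bar y$, that is,
\begin{equation}\label{eq:split}
f*\bar y=(f\chi)*\bar y+\Psi*v .
\end{equation}
By \eqref{eq:fourier} with $r=1$, we have $\sum_j|(f\chi)_j|\le KGn^2\varepsilon$.

\paragraph{Inputs outside the window.}
The coefficients of $\Psi$ are
\[
\Psi_j=\frac1{2\pi i}\oint_\T z^{j-N}p\,(1-\chi)R\,dz .
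\]
If $j\ge N$, the integrand is smooth in the closed unit disc; let $D=\{|z|<1\}$. If $j\le-1$, it is smooth outside the disc and is $O(|z|^{-2})$ at infinity, because $R=O(|z|^{k-1})$; let $D=\{|z|>1\}$. In both cases Stokes' theorem gives
\[
\Psi_j=\pm\frac1\pi\int_Dz^{j-N}pR\,\bar\partial\chi\ d\mathrm{Area},
\]
and $|z|^{j-N}\br z^n\le1$ on $D$. In polar coordinates, \eqref{eq:fourier} now yields $\|\Psi_j\|\le KGn^2\varepsilon/(1+(j-N)^2)$ for $j\notin\{0,\dots,N-1\}$. Taking real parts in \eqref{eq:split},
\[
\Bigl|\sum_{j=0}^Nf_j\bar y_{t-j}-\sum_{j=0}^{N-1}(\re\Psi_j)v_{t-j}\Bigr|\le KGMn^2\varepsilon .
\]

\paragraph{The predictor.}
Let $\theta$ have entry $-f_j$ for $y_{t-j}$ and entries $(\re\Psi_j)B$ for $u_{t-j}$. A Fourier coefficient is bounded by the supremum of the function, so $|f_j|,\|\Psi_j\|\le KG\|p\|_\T$. This gives the bound on $\|\theta\|$. Replacing $\bar y$ by $y$ and $v$ by $Bu$ in the last display changes its left side by at most $KGN\sigma\|p\|_\T$. This gives the error bound. \qed

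\section{Proof of Theorem~\ref{thm:approx}}\label{app:poly}

We first record how to turn a potential into a finite product.

\begin{lemma}\label{lem:disc}
Let $X,F\subset\Cx$ be compact, let $b:X\times F\to[0,\infty)$ be continuous, and let $\nu$ be a probability measure on $F$ with $\int\log b(z,\zeta)\,d\nu(\zeta)<0$ for all $z\in X$. Let $\zeta_1,\zeta_2,\ldots\in F$ have empirical measures converging weakly to $\nu$, as independent samples almost surely do. Then $\prod_{i\le l}b(z,\zeta_i)<1$ on $X$ for all large $l$.
\end{lemma}

\begin{proof}
As $\epsilon\downarrow0$, the continuous functions $z\mapsto\int\log\max\{b,\epsilon\}\,d\nu$ decrease pointwise to a negative limit. By compactness, one of them is negative on all of $X$. For that $\epsilon$, the kernel $\log\max\{b,\epsilon\}$ is uniformly continuous, so its empirical averages converge uniformly in $z$. They dominate the empirical averages of $\log b$.
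\end{proof}

Replacing the coefficients of a polynomial $P$ by their real parts gives $\frac12(P(z)+\overline{P(\bar z)})$. Since $E$, $E^*$ and $\T$ are symmetric, this preserves all the bounds below. We may therefore construct complex polynomials.

\paragraph{Part (a).}
By (P1) and monotone convergence, there is a finite union of closed discs $F$ that contains $E$ in its interior and has $\gamma(F)>\gamma'$. Start Brownian motion at a uniform point of $\T$, and let $\nu$ be the law of the first point of $F$ that it visits. Such a point exists almost surely by recurrence.

Fix $z\in E$. By (P1), the function $x\mapsto\log|x-z|-g_F(x)$ is harmonic on $\Cx\setminus F$, and it is bounded and continuous on the closure of that set. By optional stopping, its value at $x$ is the expectation of $\log|\zeta-z|$, where $\zeta$ is the first point of $F$ visited from $x$. This is also trivially true for $x\in F$. Averaging over $x\in\T$ gives
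\[
\int\log|z-\zeta|\,d\nu(\zeta)=\log\br z-\gamma(F).
\]
Apply Lemma~\ref{lem:disc} with $X=E$ and $b=e^{\gamma'}|z-\zeta|/\br z$. We get a monic $P$ of some degree $l$ with $|P|<e^{-\gamma'l}\br z^l$ on $E$. By continuity this also holds on some $E_\delta$.

Write $N-k=rl+i$ with $0\le i<l$, and put $p=z^iP^r$. Then $\|p\|_\T\le K^N$, and Lemma~\ref{lem:cert} applies with $\varepsilon=e^{-\gamma'(N-k-l)}$. This proves (a).

\paragraph{Part (b).}
Fix $\alpha''\in(\alpha',\alpha)$. We claim that there are $s>0$ and a polynomial $h$ with
\begin{equation}\label{eq:h}
h(0)=1,\qquad |h|<e^{-\alpha''s}\text{ on }E^*,\qquad \|h\|_\T<e^{(1-\alpha'')s}.
\end{equation}
If $E^*$ is empty, take $h=1$ and $s=1$. Otherwise, cover $E^*$ by a finite union $F$ of closed discs of radius $\epsilon$ centered in $E^*$, and apply (P2) with $r=1+2\epsilon$.

On the event $Z_\tau\notin E^*$, the path $Z[0,\tau]$ has positive distance from $E^*$, and almost surely $Z$ leaves the closed unit disc immediately after $\tau$. So on this event, for all small $\epsilon$, the path reaches radius $r$ before it hits $F$. Hence $\limsup_{\epsilon\to0}v(0)\le1-\alpha$. Fix $\epsilon$ with $v(0)<1-\alpha''$; in particular $0\notin F$. Then fix $\epsilon'>0$ with $v(0)+2\epsilon'<1-\alpha''$.

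Choose $\zeta_i$ as in Lemma~\ref{lem:disc} for the measure $\nu$ of (P2). Put $Q=\prod_{i\le l}b_{\zeta_i}$ and $s=l/c$. For large $l$,
\[
|Q|<e^{-(1-\epsilon')s}\text{ on }E^*,\qquad |Q(0)|\ge e^{-(v(0)+\epsilon')s},\qquad \|Q\|_\T\le1 .
\]
The first bound is Lemma~\ref{lem:disc} with kernel $e^{(1-\epsilon')/c}|b_\zeta(q)|$, using $v=1$ on $E^*$. The second holds because $\zeta\mapsto\log|b_\zeta(0)|$ is continuous on $F$. Thus $Q/Q(0)$ satisfies \eqref{eq:h}. It is holomorphic for $|q|<r$, so a sufficiently long Taylor polynomial $h$ also satisfies \eqref{eq:h}. This proves the claim.

For $l'>\deg h$, the polynomial $P(z)=z^{l'}h(1/z)$ is monic and $\|P\|_\T=\|h\|_\T$. The points $z\in E$ with $z=0$ or $|h(1/z)|\ge e^{-\alpha''s}$ form a compact subset of the open unit disc, so they satisfy $|z|\le r_0<1$. At these points the maximum principle gives $|P|\le r_0^{\,l'-\deg h}\|h\|_\T$. For large $l'$ we conclude that $|P|<e^{-\alpha''s}\br z^{l'}$ on all of $E$, and hence on some $E_\delta$.

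Finally, put $p=P^j$ with $j=1+\lfloor s^{-1}\log(1/\eta)\rfloor$. Then $\deg p=O(\log(2/\eta))$ and $\|p\|_\T\le e^s\eta^{\alpha''-1}$, and Lemma~\ref{lem:cert} applies with $\varepsilon=\eta^{\alpha''}$. The factor $\Lambda=O(\log^2(2/\eta))$ is absorbed by passing from $\alpha''$ to $\alpha'$. For longer windows, pad $\theta$ with zeros. \qed

\section{Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:few}}\label{app:upper}

The next lemma follows from the usual identities for online ridge regression \citep{aw,vovk}.

\begin{lemma}\label{lem:ridge}
Let $J_t=\min_\theta\,\kappa\|\theta\|^2+\sum_{s\le t}(y_s-\theta^\top\phi_s)^2$. If $\kappa\ge2N$, the loss of Algorithm~\ref{alg} is at most $2J_T$. For every $\kappa>0$ and $Q>1$, it is at most
\[
QJ_T+4(m+1)N\,\frac{\log(1+2NT/\kappa)}{\log Q}.
\]
\end{lemma}

\begin{proof}
Put $V_t=\kappa I+\sum_{s\le t}\phi_s\phi_s^\top$, $\ell_t=\phi_t^\top V_{t-1}^{-1}\phi_t$ and $r_t=y_t-\theta_{t-1}^\top\phi_t$. Completing the square,
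\[
J_t-J_{t-1}=\min_\Delta\ \Delta^\top V_{t-1}\Delta+(r_t-\Delta^\top\phi_t)^2=\frac{r_t^2}{1+\ell_t}.
\]
The loss in round $t$ is at most $\min\{r_t^2,4\}$. So the rounds with $1+\ell_t\le Q$ cost at most $QJ_T$ in total. Since $\|\phi_t\|^2\le2N$, every round has $1+\ell_t\le2$ when $\kappa\ge2N$. In general,
\[
\prod_{t\le T}(1+\ell_t)=\det(V_T/\kappa)\le(1+2NT/\kappa)^{(m+1)N},
\]
which bounds the number of rounds with $1+\ell_t>Q$.
\end{proof}

\paragraph{Theorem~\ref{thm:main}.}
The loss is always at most $4T$. We may therefore assume that $\alpha'>0$ and that $T$ exceeds a constant. Fix $\alpha''\in(\alpha',\alpha)$. Since $\eta\ge T^{-1/2}$, the window $N=\lceil\log^2T\rceil$ is then long enough for Theorem~\ref{thm:approx}(b) with exponent $\alpha''$. By Lemma~\ref{lem:ridge}, the loss is at most
\[
2K^2\bigl(2N\eta^{2\alpha''-2}+T\eta^{2\alpha''}\bigr)=2K^2T\eta^{2\alpha''}\Bigl(1+\frac{2N}{T\eta^2}\Bigr).
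\]
We have $T\eta^2\ge1$ and $\log T=\log(T\eta^2)+2\log(1/\eta)$. So the last factor is $O(\log^2(2/\eta))$, and it is absorbed by passing from $\alpha''$ to $\alpha'$. \qed

\paragraph{Theorem~\ref{thm:few}.}
Fix $\gamma'\in(0,\gamma)$ and put $N=\lceil K_1(k+\log(2MT))\rceil$. For large enough constants $K_1,K_2$, Theorem~\ref{thm:approx}(a) gives a vector $\theta$ with error at most $e^{-\gamma'N/2}/T$ and $\|\theta\|\le e^{K_2N}$. Take $\kappa=e^{-(2K_2+\gamma')N}$ and $Q=e^{\gamma'N}$. Then $QJ_T\le2$ and $\log(1+2NT/\kappa)=O(N)$. Lemma~\ref{lem:ridge} bounds the loss by $O(mN)$, and there are $(m+1)N$ parameters. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We convert inequalities for polynomials into systems by duality.

\begin{lemma}\label{lem:dual}
Let $X\subset E$ be nonempty and compact, and let $F_0,\dots,F_n$ be continuous complex functions on $X$ with $|F_j|\le1$. Suppose that $b\in\R^{n+1}$ and $\eta\ge0$ satisfy
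\[
\Bigl|\sum_jp_jb_j\Bigr|\le\Bigl\|\sum_jp_jF_j\Bigr\|_X+\eta\|p\|\qquad\text{for all }p\in\Cx^{n+1}.
\]
Then there are a real normal matrix $A$ with spectrum in $X$ and its conjugate, a unit row vector $C$, and vectors $\xi_j$ of norm at most one, such that $\sum_j(C\xi_j-b_j)^2\le\eta^2$. Moreover, $A\xi_j=\xi_{j'}$ whenever $\lambda F_j(\lambda)=F_{j'}(\lambda)$ on $X$.
\end{lemma}

\begin{proof}
Take the convex hull of the vectors $\omega\,(F_j(\lambda))_j$ with $|\omega|=1$ and $\lambda\in X$, and add the ball of radius $\eta$. This set is compact and convex, and its support function is the right side of the hypothesis. By separation it contains $b$. So $b$ is within distance $\eta$ of a finite convex combination $\sum_{i\le d'}\pi_i\omega_i(F_j(\lambda_i))_j$. Since $b$ is real, the same is true of the real part of this combination.

Identify $\Cx^{d'}$ with $\R^{2d'}$. Let $A$ multiply coordinate $i$ by $\lambda_i$, and set
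\[
Cx=\re\sum_i\sqrt{\pi_i}\,\omega_ix_i,\qquad \xi_j=\bigl(\sqrt{\pi_i}\,F_j(\lambda_i)\bigr)_i .
\]
These have all the stated properties.
\end{proof}

\paragraph{Part (a).}
Since $\gamma<\infty$, we have $\capa E>0$. Averaging (P3) over $\T$ gives $\int\log\br\lambda\,d\mu=\log\capa E+\gamma$. For a monic $p$ of degree $n$, applying (P3) at each root gives $\int\log|p|\,d\mu\ge n\log\capa E$. Subtracting,
\[
\max_{\lambda\in E}\frac{|p(\lambda)|}{\br\lambda^n}\ge e^{-\gamma n}.
\]
By homogeneity, this is the hypothesis of Lemma~\ref{lem:dual} with $X=E$, $F_j=\lambda^{n-j}\br\lambda^{-n}$, $b=(e^{-\gamma n},0,\dots,0)$ and $\eta=0$.

\paragraph{Part (b).}
Suppose first that $E^*$ is empty, so that $\alpha=1$. Take any real normal $A$ with spectrum in $E$, any unit $C$, and all $\xi_j=0$. Then $e_0=-\eta$ and the other $e_j$ vanish.

Otherwise, let $h(q)=\sum_{j\le n}p_jq^j$. On the event $Z_\tau\notin E^*$, the point $Z_\tau$ is the first point of $\T$ that $Z$ visits. The latter point is uniformly distributed, so Parseval's identity gives $\mathbb E[\,|h(Z_\tau)|^2;Z_\tau\notin E^*]\le\|p\|^2$. By subharmonicity of $\log|h|$ and Jensen's inequality,
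\[
\log|h(0)|\le\mathbb E\log|h(Z_\tau)|\le(1-\alpha)\log\|h\|_{E^*}+\alpha\log\frac{\|p\|}{\sqrt\alpha},
\]
where a term of weight zero is omitted. The weighted arithmetic--geometric mean inequality then gives
\[
\eta^\alpha|p_0|\le(1-\alpha)\|h\|_{E^*}+\sqrt\alpha\,\eta\|p\|\le\|h\|_{E^*}+\eta\|p\| .
\]
Apply Lemma~\ref{lem:dual} with $X=E\cap\{|\lambda|\ge1\}$, $F_j=\lambda^{-j}$ and $b=(\eta^\alpha,0,\dots,0)$. The resulting normal matrix has no eigenvalue inside the unit circle, so $\|Ax\|\ge\|x\|$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

In each proof we draw an instance at random and bound the expected loss of an arbitrary learner. Normal matrices with spectrum in $E$ satisfy \eqref{eq:res} and have norm at most $\rho$. Unused input channels are set to zero.

We use the following standard consequence of the chain rule, the Gaussian maximum-entropy bound and Jensen's inequality. Suppose $\beta\in\R^n$ has differential entropy at least $nh$ given side information $W$. If each $\widehat\beta_i$ depends only on $W$ and $\beta_1,\dots,\beta_{i-1}$, then
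\begin{equation}\label{eq:ent}
\sum_{i=1}^n\mathbb E(\widehat\beta_i-\beta_i)^2\ge\frac{n\,e^{2h}}{2\pi e}.
\end{equation}

\subsection{Lower bound in Theorem~\ref{thm:main}}

Let $H=\lfloor T/2\rfloor\ge T/3$, and take the chain of Lemma~\ref{lem:chain}(b) with length $n=2H$. Given $\beta=(\beta_{H+1},\dots,\beta_{2H})$, set $\beta_s=0$ for all other $s$. For $t\ge0$ define
\[
z_t=\sum_{j=0}^n\beta_{t+j}\xi_j,\qquad \Delta_t=\sum_{j=0}^ne_j\beta_{t+j}.
\]
For $t\ge1$ we have $\beta_{t+n}=0$, and therefore
\begin{equation}\label{eq:z}
z_t=Az_{t-1}-\beta_{t-1}A\xi_0,\qquad Cz_t=\eta^\alpha\beta_t+\Delta_t .
\end{equation}
For $t\le H$ this gives $z_H=A^{H-t}z_t$, so $\|z_t\|\le\|z_H\|$.

\paragraph{The distribution of $\beta$.}
Let $\mathcal B\subset\R^H$ be defined by the constraints
\[
|\beta_s|\le1\ \ (H<s\le2H),\qquad |\Delta_t|\le\eta\ \ (1\le t\le2H),\qquad \|z_H\|\le2\sqrt H .
\]
Under the standard Gaussian measure, each $\Delta_t$ has variance at most $\eta^2$. So each of the first $3H$ constraints holds with probability at least $0.68$. The last holds with probability at least $3/4$, because $\mathbb E\|z_H\|^2\le H$. By the Gaussian correlation inequality \citep{royen}, the measure of an intersection of symmetric convex sets is at least the product of their measures. The Gaussian density is at most $(2\pi)^{-H/2}$, so
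\[
\operatorname{vol}\mathcal B\ge\tfrac34\bigl(0.68^3\sqrt{2\pi}\bigr)^H\ge\tfrac34(0.78)^H\ge2^{-H}.
\]
Draw $\beta$ uniformly from $\mathcal B$. Its entropy is at least $-H\log2$.

\paragraph{The trajectory.}
Put $c=1/(11\rho)$ and $r_t=\min\{1,t/H\}$, and define
\[
x_t=c\,r_t\,(z_t-\Delta_tC^\top).
\]
Then $x_0=0$, and $x_t=0$ for $t>2H$. Since $r_t\beta_t=\beta_t$ and $CC^\top=1$, equation \eqref{eq:z} gives
\[
y_t=Cx_t=c\,\eta^\alpha\beta_t,\qquad x_t=Ax_{t-1}-c\,\beta_{t-1}A\xi_0+w_t,
\]
where
\[
w_t=c\bigl[(r_t-r_{t-1})z_t-r_t\Delta_tC^\top+r_{t-1}\Delta_{t-1}AC^\top\bigr].
\]
The first term in brackets has norm at most $2/\sqrt H\le2\sqrt3\,\eta$. Hence $\|w_t\|\le6c\rho\eta\le\eta$. Also $w_t=0$ for $t>2H+1$.

\paragraph{The system.}
If $\sigma\ge T^{-1/2}$, then $\eta=\sigma$. Take $B=-cA\xi_0$, input $u_t=\beta_{t-1}$ and process noise $w_t$. This system does not depend on $\beta$.

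If $\sigma<T^{-1/2}$, we use no noise and $2H+2$ inputs. Let
\[
B=\sqrt2\,[\,-cA\xi_0,\ w_1,\ \dots,\ w_{2H+1}\,].
\]
For $t\le2H+1$, let $u_t$ have first coordinate $\beta_{t-1}/\sqrt2$, coordinate $t+1$ equal to $1/\sqrt2$, and all other coordinates zero. Let $u_t=0$ afterwards. Since $\eta^2=1/T$ and $2H+1\le3T/2$,
\[
\|B\|_F^2\le2c^2\rho^2\bigl(1+36\cdot\tfrac32\bigr)=110/121<1 .
\]

In both cases the trajectory is controlled, and the learner's observations before predicting $y_t$ are functions of $(\beta_s)_{s<t}$. By \eqref{eq:ent}, its expected loss is at least
\[
\frac{c^2\eta^{2\alpha}H}{8\pi e}\ge\frac{T\eta^{2\alpha}}{121\cdot24\pi e\,\rho^2}\ge\frac{T\eta^{2\alpha}}{25000\,\rho^2}. \tag*{\qedsymbol}
\]

\subsection{Lower bound in Theorem~\ref{thm:few}}

Suppose $\gamma<\infty$. Let $n=\min\{T,\lfloor(\log M)/\gamma\rfloor\}$, with $n=T$ if $\gamma=0$. Take the chain of Lemma~\ref{lem:chain}(a) and use the readout $e^{\gamma n}C$, which has norm at most $M$. Put $T'=\min\{T,(m-1)(n+1)\}$. Let $\beta_1,\dots,\beta_{T'}$ be independent random signs, and let all other $\beta_s$ be zero.

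Write $t_i=(i-1)(n+1)+1$. The first column of $B$ is $-\sqrt2A\xi_0$, and its input at time $t$ is $\beta_{t-1}/\sqrt2$. For $1\le i<m$, column $i+1$ is $\sqrt2\sum_{j=0}^n\beta_{t_i+j}\xi_j$. Its input is $1/\sqrt2$ at time $t_i$ and zero otherwise. Then $\|u_t\|\le1$ and $\|B\|\le\sqrt2(\rho+T)\le M$. By induction,
\[
x_t=\sum_{t\le s<t_{i+1}}\beta_s\,\xi_{s-t}\quad\text{for }t_i\le t<t_{i+1},
\]
and $x_t=0$ for $t\ge t_m$. Thus $y_t=\beta_t$, which is independent of everything observed earlier. The expected loss is at least $T'\ge\min\{T,(m-1)(\log M)/\gamma\}$.

For $k\ge1$ and any $E$, repeat the construction with $n=k-1$, using the nilpotent shift $A_0$ on an orthonormal basis $\xi_0,\dots,\xi_{k-1}$ and the readout $\xi_0^\top$. This gives loss at least $\min\{T,(m-1)k\}$. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}

The upper bound in (a) is Theorem~\ref{thm:approx}(a). For the lower bounds, take the chain of Lemma~\ref{lem:chain}(a) with length $n\ge1$. Let $|\beta_t|\le1$, with $\beta_t=0$ for $t\le0$, and put
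\[
B=\sqrt2\,[\,-A\xi_0,\ \xi_n\,],\qquad u_t=(\beta_{t-n-1},\beta_t)/\sqrt2 .
\]
Then $\|B\|\le2\rho$, and by induction $x_t=\sum_{j=0}^n\beta_{t-n+j}\xi_j$. Hence $y_t=e^{-\gamma n}\beta_{t-n}$.

For (a), take $n=N$ and $t>n$. The window $\phi_t$ does not involve $\beta_{t-n}$. So any $F$ errs by at least $e^{-\gamma N}$ for one of the two choices $\beta_{t-n}=\pm1$.

For (b), let the $\beta_t$ be independent and uniform on $[-1,1]$. Fix $s\ge n$ and consider the block $(\beta_{s-n+1},\dots,\beta_s)$. Let $W$ consist of all the other $\beta_t$ and the $S$ bits stored after round $s$. Given $W$, the block has entropy at least $(n-S)\log2$. In rounds $s+1,\dots,s+n$ the predictor must guess the entries of the block in order, from $W$ and the earlier entries. By \eqref{eq:ent}, its expected average loss on these rounds is at least $\frac2{\pi e}e^{-2\gamma n}4^{-S/n}$.

We may assume that predictions lie in $[-1,1]$. Summing over blocks and applying the reverse Fatou lemma shows that $\varepsilon^2$ is at least the same quantity. Therefore
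\[
S\log2\ge n\bigl(\log(1/\varepsilon)-\gamma n-1\bigr).
\]
Taking $n=\lceil\log(1/\varepsilon)/(2\gamma)\rceil$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:future}}

Since $\capa E>1$, there are $R>\rho$ and $c\in(0,1/2)$ with $(R+\rho)/\capa E\le R^{1-2c}$. By (P3), $g_E\le(1-2c)\log R$ on $|z|=R$. For $p(z)=\sum_{j<T}p_jz^j$, (P4) and Cauchy's estimate give $|p_j|\le R^{(1-2c)T-j}\|p\|_E$. So for large $T$,
\[
\sum_{(1-c)T\le j<T}|p_j|\le TR^{-cT}\|p\|_E\le\|p\|_E .
\]
Let $b_j=0$ for $j<(1-c)T$, and let the remaining $\lfloor cT\rfloor$ entries of $b\in\R^T$ be independent random signs. Lemma~\ref{lem:dual} applies with $X=E$, $F_j=\lambda^j$ and $\eta=0$. Here $|F_j|\le1$ may fail for $j\ge1$, but its proof uses that bound only to conclude $\|\xi_j\|\le1$, which we need only for $j=0$.

Put $B=\xi_0$. Then $\|B\|\le1$ and $CA^jB=b_j$ for $j<T$. A unit impulse at time $1$ produces $y_t=b_{t-1}$ for $t\le T$. Every learner therefore has expected loss at least $\lfloor cT\rfloor$. \qed

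\end{document}
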